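# How Closely Can Agreement Follow the Line? Tight Residual Bounds under Gaussian Scale Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agreement-on-the-line is the observation that in-distribution (ID) and out-of-distribution (OOD) agreement between classifiers follows the same probit line as their accuracy. Baek et al. (2025) found that it holds approximately for linear classifiers on two symmetric Gaussian classes. We determine how small the residual can be in that model when one collection faces scale shifts of several severities. Let $m$ be the slope of the shift and $S$ the signal-to-noise ratio. First, two distinct linear classifiers that beat chance are exactly on the line for at most one $m\in(0,1)$. Across two severities their residual is at least a constant that depends only on the severities and the accuracies. Second, in dimension at least $n+2$ we construct $n$ majority votes of three halfspaces with any prescribed probit accuracies in $(0,S/2]$. Their accuracy is exactly on the line, and their agreement residual is at most $(x/S)e^{-m^2(S^2-x^2)/2}$, where $x$ is the smaller probit accuracy of the pair. Finally, we find the optimum over all collections of $n$ classifiers, for large $S$, unrestricted dimension, and ID probit agreements in a fixed compact interval of $(0,\infty)$. It is $e^{-\Theta(S^2)}$ over a fixed interval of slopes bounded away from zero, and $\Theta\big(1/(S\sqrt{1+\log_+(S/n)})\big)$ over all slopes in $(0,1]$. As $S/n\to\infty$, the latter residual, divided by the ID probit agreement, is asymptotic to $\beta/(S\sqrt{2\log(S/n)})$, where $\beta=0.2801\ldots$ is Bernstein's constant.

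## 1 INTRODUCTION

On many benchmarks, the probit-scaled OOD accuracy of a model is close to a linear function of its probit-scaled ID accuracy (Miller et al., 2021). Baek et al. (2022) observed that the agreement between pairs of neural networks often follows the same line. Since agreement needs no labels, this gives a way to predict OOD accuracy. Among the model families they tested, the two lines matched only for neural networks.

Baek et al. (2025) then showed that the phenomenon also appears in linear classifiers on Gaussian data. Under a scale shift, the accuracy of every linear classifier lies exactly on a line of some slope $m$. They computed numerically a "good region" of pairs whose agreement is within $0.05$ of that line, and studied when their convex collection of models falls in it. The region moves with $m$, and so does the signal-to-noise ratio that centers the collection in it (their Proposition 4.2).

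In practice one set of models is evaluated at many severities. We therefore ask how small the residual of a fixed collection can be across severities. The answer comes from a mismatch of symmetry. Agreement is an even analytic function of the signal strength, because it does not involve the label. The line asks it to grow like the absolute value of the signal strength. The residual is thus an error in approximating a kink, and model classes differ in how finely they can resolve it. Our contributions are as follows.

- In §4, we prove that a pair of distinct, better-than-chance linear classifiers is exactly on the line for at most one nontrivial slope. Over two slopes the residual has a lower bound that does not depend on the dimension, the covariance, or the signal-to-noise ratio $S$.
- In §5, we show that majority votes of three halfspaces avoid this barrier when $S$ is large, the probit accuracies are at most $S/2$, and the dimension exceeds the number of models by two.
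- In §6, we prove lower bounds for arbitrary measurable classifiers whose ID agreements are bounded away from $1/2$ and $1$. We match them in high dimension, including the leading constant when $S$ is much larger than the number of models $n$.

The table shows the worst residual as $S\to\infty$, for fixed ID accuracies and large enough dimension.

| Classifiers | Slopes in $[m_0,1]$, $0<m_0<1$ | Slopes in $(0,1]$ |
|---|---|---|
| Linear (§4) | $\ge c$ | $\ge c$ |
| Majority of three (§5) | $\le e^{-cS^2}$ | $O(1/S)$ |
| Best possible (§6) | $e^{-\Theta(S^2)}$ | $\Theta\Big(\frac{1}{S\sqrt{1+\log_+(S/n)}}\Big)$ |

## 2 RELATED WORKS

**Accuracy-on-the-line.** Miller et al. (2021) introduced the Gaussian shift model used here and showed that scale shifts put the accuracy of linear classifiers exactly on a probit line. Mania and Sra (2020) derive linear trends from the assumption that a weaker model is rarely right where a stronger one is wrong. The nested structure in §5 is in the same spirit.

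**Agreement-on-the-line.** The closest work is Baek et al. (2025), whose data model and residual we adopt. Their description of the small-residual region is numerical and treats each severity separately. Their lower bound concerns a different quantity, namely one term of the agreement residual under shifts that move accuracy off the line. Lee et al. (2023) analyze random-features regression and obtain matching slopes with different intercepts. Saxena et al. (2024) observe the phenomenon in fine-tuned foundation models. Nakkiran and Bansal (2020) and Jiang et al. (2022) study ensembles whose agreement approximates their accuracy, a property that our construction shares. We know of no earlier residual bound for arbitrary classifiers in this model.

**Approximating the absolute value.** Bernstein (1914) found the asymptotic error of polynomial approximation to $|u|$, and Varga and Carpenter (1987) computed his constant. Lepski et al. (1999) and Cai and Low (2011) used this approximation problem to estimate absolute values in Gaussian noise. We borrow from them the idea of approximating $|u|$ and then undoing the Gaussian smoothing. That a symmetric Gaussian mixture changes only at second order near zero signal is also classical (Chen, 1995).

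## 3 PRELIMINARIES

### 3.1 Notations

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\log_+=\max(\log,0)$. Set $\Psi(u)=2\Phi(u)-1$ and $\kappa=\sqrt{2/\pi}$. Then $\Psi$ is odd and $\kappa$-Lipschitz, and $0\le\kappa u-\Psi(u)\le u^3$ for $u\ge0$.

### 3.2 Data

The label $y$ is uniform on $\{-1,1\}$, and the ID input is $\boldsymbol x\mid y\sim\mathcal N(y\boldsymbol\mu,\sigma^2\Sigma)$ in $\mathbb R^d$, with $\Sigma\succ0$ and $\boldsymbol\mu\neq0$. A *scale shift* replaces $\boldsymbol\mu$ by $\alpha\boldsymbol\mu$ and $\sigma$ by $\gamma\sigma$. Its *slope* is $m=\alpha/\gamma$, so smaller slopes are more severe. The signal-to-noise ratio
$$S=\|\Sigma^{-1/2}\boldsymbol\mu\|/\sigma$$
is the probit ID accuracy of the Bayes classifier.

Let $D_m$ be the shift with $\alpha=m$ and $\gamma=1$, so that $D_1$ is the ID distribution. After an invertible linear change of coordinates, the input is $(t,\boldsymbol z)\in\mathbb R\times\mathbb R^{d-1}$, and under $D_m$
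$$t\mid y\sim\mathcal N(ys,1),\qquad s=mS,\qquad \boldsymbol z\sim\mathcal N(0,I)\ \text{ independent of }(t,y).$$

### 3.3 Model Collections

A classifier is a measurable map $f:\mathbb R^d\to\{-1,1\}$. It is *linear* if $f(\boldsymbol x)=\operatorname{sgn}\langle\boldsymbol w,\boldsymbol x\rangle$, and *homogeneous* if it is unchanged by positive rescaling of the input. A homogeneous classifier behaves identically under all scale shifts of the same slope. All our constructions are homogeneous, so our upper bounds cover every scale shift. Our lower bounds use only the shifts $D_m$.

### 3.4 Accuracy and Agreement on the Line

Let $\mathrm{Acc}_m(f_i)=\Pr_{D_m}(f_i=y)$ and $\mathrm{Agr}_m(f_i,f_j)=\Pr_{D_m}(f_i=f_j)$. The probit ID accuracy and agreement are
$$x_i=\Phi^{-1}(\mathrm{Acc}_1(f_i)),\qquad h_{ij}=\Phi^{-1}(\mathrm{Agr}_1(f_i,f_j)).$$
Accuracy is *exactly on the line* if $\mathrm{Acc}_m(f_i)=\Phi(mx_i)$ for all $m>0$. This holds for every linear classifier.

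Following Baek et al. (2025), we measure agreement against the same line:
$$\mathrm R_{ij}(m)=\left|\Phi^{-1}(\mathrm{Agr}_m(f_i,f_j))-m\,h_{ij}\right|.$$
For a set of slopes $I$, let $\mathrm R_{ij}(I)=\sup_{m\in I}\mathrm R_{ij}(m)$.

### 3.5 Agreement Is Even in the Signal

Let $B_{ij}(s)=2\,\mathrm{Agr}_{s/S}(f_i,f_j)-1$, and let $q_{ij}$ be the even part of $t\mapsto\mathbb E[f_if_j\mid t]$. This function does not depend on $m$. Since $t$ is an equal mixture of $\mathcal N(s,1)$ and $\mathcal N(-s,1)$,
$$B_{ij}=q_{ij}*\phi,\qquad |q_{ij}|\le1. \tag{1}$$
Hence $B_{ij}$ extends to an even entire function with $|B_{ij}(\zeta)|\le e^{(\operatorname{Im}\zeta)^2/2}$. On the other hand, the Lipschitz property of $\Psi$ gives
$$\left|B_{ij}(s)-\Psi(h_{ij}|s|/S)\right|\le\kappa\,\mathrm R_{ij}(|s|/S)\qquad(0<|s|\le S). \tag{2}$$
When $h_{ij}\neq 0$, the target in (2) has a kink at $s=0$.

## 4 LINEAR CLASSIFIERS MATCH AT MOST ONE SHIFT

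The agreement of two linear classifiers depends only on $m$, on $x_1,x_2$, and on the similarity score $\rho$, which is the cosine between $\Sigma^{1/2}\boldsymbol w_1$ and $\Sigma^{1/2}\boldsymbol w_2$:
$$\mathrm{Agr}_m=\Pr\big(\operatorname{sgn}(mx_1+Z_1)=\operatorname{sgn}(mx_2+Z_2)\big). \tag{3}$$
Here $Z_1,Z_2$ are standard normal with correlation $\rho$.

**Theorem 4.1** *Let $f_1,f_2$ be distinct linear classifiers with $0<x_1\le x_2$.*

*(a) $\mathrm R_{12}(m)=0$ for at most one $m\in(0,1)$.*

*(b) For distinct $m_1,m_2\in(0,1)$, we have $\max\{\mathrm R_{12}(m_1),\mathrm R_{12}(m_2)\}\ge c$, where $c>0$ depends only on $m_1,m_2,x_1,x_2$.*

*(c) For each $m\in(0,1)$ and $0<x_1\le x_2$, some $\rho\in(-1,1)$ makes the residual at $m$ vanish.*

The proof is in Appendix A.1. It writes the gap between agreement and the line as the Laplace transform of a function with at most two sign changes, and one of the two permitted zeros is spent at $m=1$.

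Any triple $(x_1,x_2,\rho)$ in (c) is realized when $d\ge3$ and $S$ is large enough, so (a) is sharp. Part (c) confirms the existence of the zero-residual score that Baek et al. (2025, §A.1.2) located numerically. Part (a) shows that such a score must change with the severity.

Over the full range of slopes, the barrier can be well above their tolerance of $0.05$.

**Proposition 4.2** *Any two distinct linear classifiers with $x_1=x_2=2$ satisfy $\mathrm R_{12}((0,1])>0.14$.*

See Appendix A.2 for the proof.

## 5 MAJORITY COLLECTIONS UNDER SCALE SHIFTS

Suppose $d\ge n+2$, and let $z_0,\dots,z_n$ be coordinates of $\boldsymbol z$. Given target accuracies $x_i\in(0,S/2]$, put $a_i=x_i/S$ and $b_i=\sqrt{1-a_i^2}$. The *majority collection* is
$$f_i=\operatorname{Maj}\big(\operatorname{sgn}(a_it+b_iz_0),\ \operatorname{sgn}(a_it-b_iz_0),\ \operatorname{sgn}z_i\big),\qquad i=1,\dots,n.$$

The first two voters interpolate between the Bayes classifier and a noise direction, as the models of the convex collection do. The third is pure noise and is private to model $i$. Each $f_i$ is the sign of the median of three linear forms, so a bias-free ReLU network of constant size computes it.

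**Theorem 5.1** *Let $d\ge n+2$ and $x_1,\dots,x_n\in(0,S/2]$. In the majority collection, $\mathrm{Acc}_m(f_i)=\Phi(mx_i)$ for all $m>0$. For $i\ne j$ and $x=\min(x_i,x_j)$, we have $x\le h_{ij}\le x+x/S$ and*
$$\mathrm R_{ij}(m)\le\frac{x}{S}\,\exp\!\Big(-\frac{m^2(S^2-x^2)}{2}\Big)\qquad\text{for all }m\in(0,1].$$

The proof is in Appendix A.3. The first two voters agree exactly on the *gate*
$$G_i=\{b_i|z_0|<a_i|t|\}.$$
On its gate, $f_i$ copies the Bayes classifier, and elsewhere it flips a private coin. The gates are nested because all models share $z_0$. As a result, the agreement of a pair equals the accuracy of its weaker member, up to the rare event that the Bayes classifier errs inside the gate.

Three is the smallest number of voters that works for a rule treating the two labels symmetrically. An odd Boolean function of two signs depends on only one of them, so it gives a linear classifier.

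## 6 OPTIMAL RESIDUAL OF ARBITRARY CLASSIFIERS

Fix $0<h_0<h_1$. We call a collection of $n\ge2$ classifiers *admissible* if $h_{ij}\in[h_0,h_1]$ for all $i\ne j$. Some such condition is needed, since two independent coin flips have zero residual. Constants in this section may depend on $h_0$ and $h_1$, but not on $n$, $d$, $\Sigma$ or $S$. The *relative residual* of a collection is
$$\varepsilon(I)=\max_{i<j}\ \mathrm R_{ij}(I)/h_{ij}.$$

### 6.1 Lower Bounds

**Theorem 6.1** *Let $I\subset(0,1]$ be a closed interval of positive length. There is $C_I<\infty$ such that every admissible pair satisfies $\mathrm R_{12}(I)\ge e^{-C_I(1+S^2)}$.*

In particular, no architecture makes an admissible pair exact on an interval of severities. See Appendix A.4 for the proof.

For the full range of slopes, define
$$\beta=\inf\Big\{\sup_{u\in\mathbb R}\big|F(u)-|u|\big|\ :\ F\text{ entire of exponential type at most }1\Big\}.$$
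By a theorem of Bernstein (see Lubinsky, 2007), this equals his constant for polynomial approximation of $|u|$. Its value is $0.280169\ldots$ (Varga and Carpenter, 1987). Our proofs use only the definition and the fact that $0<\beta<\infty$.

**Theorem 6.2** *There is $c>0$ such that, for $S\ge1$, every admissible collection of $n$ classifiers satisfies*
$$\varepsilon((0,1])\ge\frac{c}{S\sqrt{1+\log_+(S/n)}}.$$
*As $S/n\to\infty$, every admissible collection satisfies*
$$\varepsilon((0,1])\ge\frac{\beta-o(1)}{S\sqrt{2\log(S/n)}}.$$

The proof is in Appendix A.5. To resolve the kink more finely than the noise level, the functions $q_{ij}$ in (1) must oscillate and take negative values. But $n$ signs cannot have average pairwise correlation below $-1/(n-1)$. This caps the usable frequencies at about $\sqrt{2\log(S/n)}$.

### 6.2 Matching Construction

**Theorem 6.3** *Let $S/n\to\infty$ and $x_1,\dots,x_n\in[h_0,h_1]$. In every sufficiently large dimension, there are homogeneous classifiers with $\mathrm{Acc}_m(f_i)=\Phi(mx_i)$ for all $m>0$ such that, uniformly over $i\ne j$,*
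$$h_{ij}=\min(x_i,x_j)+o(1),\qquad \mathrm R_{ij}((0,1])\le\frac{(\beta+o(1))\,h_{ij}}{S\sqrt{2\log(S/n)}}.$$

The construction, in Appendix A.6, slightly correlates the private coins of the majority collection.

Take all $x_i=(h_0+h_1)/2$ in Theorems 5.1 and 6.3. The resulting collections are admissible for large $S$. Using the first when $S/n$ is bounded and the second when it is large gives the following.

**Corollary 6.4** *Let $\varepsilon^\star(I)$ be the infimum of $\varepsilon(I)$ over all dimensions and all admissible collections of $n$ classifiers. For all sufficiently large $S$ and all $n\ge2$,*
$$\varepsilon^\star(I)=e^{-\Theta(S^2)}\quad\text{for each fixed closed interval }I\subset(0,1]\text{ of positive length},$$
$$\varepsilon^\star((0,1])=\Theta\!\left(\frac1{S\sqrt{1+\log_+(S/n)}}\right).$$
*Moreover, $S\sqrt{2\log(S/n)}\;\varepsilon^\star((0,1])\to\beta$ as $S/n\to\infty$. The same conclusions hold if accuracy is required to be exactly on the line.*

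### 6.3 Practical Takeaways

**Signal-to-noise ratio.** At fixed accuracies, increasing $S$ cannot take the residual of linear classifiers across severities below a positive constant. It takes the residual of majority votes to zero. When $n\ge S$, the majority collection is optimal over $(0,1]$ up to a constant factor.

**Covariance decay.** Baek et al. (2025) found that their convex collection leaves the good region when the eigenvalues of $\Sigma$ decay quickly. Their example has $d=500$, $\sigma=1/2$, $\boldsymbol\mu=d^{-1/2}\mathbf 1$, and eigenvalues proportional to $k^{-2}$ with trace $d$. These values give $S\approx33.1$. On the same data, Theorem 5.1 provides up to 498 models with any probit accuracies in $(0,2]$ and residual below $10^{-10}$ for all $m\in[0.2,1]$. The failure in that example therefore depends on the model class and is not forced by the data.

## 7 CONCLUSION

In the symmetric Gaussian model, a pair of linear classifiers can be tuned to one scale shift but not to two. At high signal-to-noise ratio, three halfspaces remove this barrier, and the remaining residual is set by how well a Gaussian-smoothed function can imitate $|u|$.

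Our upper bounds are constructions, and we do not show that training finds them. They give little when $S$ is small, as in the isotropic experiments of Baek et al. (2025), where $S=2$. Our lower bounds concern the worst deviation from the line of slope $m$, and do not bound the $R^2$ of a fitted line. We leave open whether arbitrarily large linear collections with accuracies spread over an interval can be exact at a single severity.

## A APPENDIX

### A.1 PROOF OF THEOREM 4.1

We study formula (3) for all $m>0$ and all $\rho\in[-1,1]$, excluding only the case $\rho=1$, $x_1=x_2$. Then $\mathrm{Agr}_m\in(0,1)$. Write $h=h_{12}$ and $\theta=\arccos\rho$.

**A radial formula.** Write $Z_i=-\langle\boldsymbol u_i,\boldsymbol\xi\rangle$, where $\boldsymbol\xi$ is standard normal in the plane and $\boldsymbol u_1,\boldsymbol u_2$ are unit vectors at angle $\theta$. The variable $r=\|\boldsymbol\xi\|/m$ has density $m^2re^{-m^2r^2/2}$, and the direction of $\boldsymbol\xi$ is uniform and independent of $r$.

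For real $x$, let $A_x(r)=\arccos(x/r)$, with $x/r$ clipped to $[-1,1]$. Given $r$, the event $\langle\boldsymbol u_i,\boldsymbol\xi\rangle>mx$ is an arc of directions with center $\boldsymbol u_i$ and half-length $A_x(r)$. In particular $\Phi(-mx)=\mathbb E[A_x(r)]/\pi$.

Model $i$ errs on the arc of half-length $A_{x_i}$, and $A_{x_2}\le A_{x_1}<\pi/2$. The two arcs are nested, overlapping or disjoint. In all three cases their symmetric difference has length $2V$, where
$$V=\operatorname{median}\big(A_{x_1}-A_{x_2},\ \theta,\ A_{x_1}+A_{x_2}\big).$$
Therefore
$$\mathrm{Agr}_m-\Phi(mh)=\frac{m^2}{\pi}\int_0^\infty g(r)\,re^{-m^2r^2/2}\,dr,\qquad g=A_h-V. \tag{4}$$
Here $g=\operatorname{median}(g_1,g_2,g_3)$, with
$$g_1=A_h-A_{x_1}-A_{x_2},\qquad g_2=A_h-\theta,\qquad g_3=A_h-A_{x_1}+A_{x_2}.$$

**Counting sign changes.** For $r>|x|$ we have $A_x'(r)=x/(r\sqrt{r^2-x^2})$, which is increasing in $x$. Each $A_x$ is monotone in $r$, and so is $g_2$.

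- Suppose $h\le x_1$. Then $g_3\ge0$, so $g<0$ exactly when $g_1<0$ and $g_2<0$. The function $g_1$ is nonnegative for $r\le x_1$ and nonincreasing afterwards, so $\{g_1<0\}$ is a half-line. Hence $\{g<0\}$ is an interval, and $g$ has at most two sign changes.
- Suppose $h>x_1$. Then $g_1\le0$, so $g>0$ exactly when $g_2>0$ and $g_3>0$. The function $g_3$ is nonpositive for $r\le\min(h,x_2)$ and nondecreasing afterwards, and $g_2$ is nondecreasing. Hence $\{g>0\}$ is empty or a half-line, and $g$ has at most one sign change.

The function $g$ is continuous and bounded. It is not identically zero. Indeed, it tends to $\pi/2-\theta$ as $r\to\infty$. If $\theta=\pi/2$, then $\mathrm{Agr}_1=\frac12+\frac12\Psi(x_1)\Psi(x_2)$, so $h>0$ and $g=A_h-\pi/2<0$ for large $r$.

**Part (a).** By Descartes' rule for Laplace transforms (Pólya and Szegő, 1976, Part V), the function $v\mapsto\int g(r)re^{-vr^2}dr$ has no more positive zeros than $g$ has sign changes. To see this, let $r_0$ be a sign change, multiply the transform by $e^{vr_0^2}$, and differentiate in $v$. This multiplies the integrand by $r_0^2-r^2$ and removes that sign change, so Rolle's theorem and induction apply.

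Thus (4) has at most two zeros $m>0$. One of them is $m=1$, which proves (a).

**Part (b).** By the above, $\max_k\mathrm R_{12}(m_k)$ is a positive continuous function of $\rho$. If $x_1<x_2$, its domain is the compact interval $[-1,1]$, and we are done.

If $x_1=x_2$, the domain is $[-1,1)$ and $V=\min(\theta,2A_{x_1})$. As $\theta\to0$, dominated convergence gives
$$\frac{1-\mathrm{Agr}_m}{\theta}\to\frac{e^{-m^2x_1^2/2}}{\pi}.$$
So $h\to\infty$ and $\Phi^{-1}(\mathrm{Agr}_m)/h\to1$. For $m<1$, the signed residual $\Phi^{-1}(\mathrm{Agr}_m)-mh$ therefore tends to $+\infty$. The infimum over $\rho$ is again positive.

**Part (c).** At $\rho=-1$ we have $\mathrm{Agr}_1=\Phi(x_1)-\Phi(-x_2)$, so $h<x_1$. Also $g=g_1$, which has one sign change. Thus $m=1$ is the only zero of (4). Since $\mathrm{Agr}_m\to0$ as $m\to0$, the signed residual is negative on $(0,1)$.

At $\rho=1$ with $x_1<x_2$, we have $\mathrm{Agr}_1=\Phi(x_1)+\Phi(-x_2)$, so $h>x_1$. Again $m=1$ is the only zero. Now $\mathrm{Agr}_m\to1$ as $m\to0$, so the signed residual is positive on $(0,1)$. When $x_1=x_2$, it is positive near $\rho=1$ by the proof of (b). The intermediate value theorem in $\rho$ finishes the proof. ∎

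### A.2 PROOF OF PROPOSITION 4.2

A union bound gives $\mathrm{Agr}_1\ge1-2\Phi(-2)>0.954$, so $h_{12}>1.68$.

Suppose that $\mathrm R_{12}((0,1])\le0.14$. As $m\to0$, formula (3) tends to $\frac12+\frac1\pi\arcsin\rho$. Hence $\arcsin\rho\le0.14\,\pi\phi(0)$, and $\rho<0.176$.

Now take $m=1/2$. At $\rho=0$ the agreement is $\Phi(1)^2+\Phi(-1)^2<0.7331$. By Plackett's (1954) identity, the derivative of a bivariate normal distribution function in $\rho$ is its density. So
$$\frac{\partial\,\mathrm{Agr}_{1/2}}{\partial\rho}=\frac{e^{-1/(1+\rho)}}{\pi\sqrt{1-\rho^2}}.$$
This is positive for all $\rho$ and is less than $0.139$ on $[0,0.176]$. Therefore
$$\mathrm{Agr}_{1/2}<0.7331+0.139\cdot0.176<0.758<\Phi(0.70).$$
It follows that $\mathrm R_{12}(1/2)>0.84-0.70=0.14$, a contradiction. ∎

### A.3 PROOF OF THEOREM 5.1

On $G_i$ we have $f_i=\operatorname{sgn}t$, and off $G_i$ we have $f_i=\operatorname{sgn}z_i$ almost surely. Thus
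$$\mathbb E[f_i\mid y,t,z_0]=\operatorname{sgn}(t)\mathbf 1_{G_i}=\tfrac12\operatorname{sgn}(a_it+b_iz_0)+\tfrac12\operatorname{sgn}(a_it-b_iz_0).$$
Both linear classifiers on the right have accuracy $\Phi(a_is)=\Phi(mx_i)$, so $f_i$ does too.

Let $i\ne j$ with $a_i\le a_j$, and write $a=a_i$ and $b=b_i$. Then $G_i\subseteq G_j$, so $\mathbb E[f_if_j\mid t,z_0]=\mathbf 1_{G_i}$. Subtracting the accuracy of $f_i$ from the agreement gives
$$\mathrm{Agr}_m(f_i,f_j)-\Phi(as)=\Pr(G_i,\ yt<0). \tag{5}$$

By symmetry take $y=1$. The event in (5) is a wedge in the $(t,z_0)$ plane with standard Gaussian measure $(\arcsin a)/\pi$. This is at most $a/3$, because $a\le1/2$. On the wedge, the density of $(t,z_0)$ relative to the standard Gaussian is $e^{st-s^2/2}\le e^{-s^2/2}$. So (5) lies in $[0,\frac a3e^{-s^2/2}]$.

Put $\delta=ae^{-b^2s^2/2}$. Then $\delta\le1/2$ and $as\delta\le\frac14se^{-3s^2/8}<0.18$. Using $e^{-v}\ge1-v$,
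$$\begin{aligned}\Phi(as+\delta)-\Phi(as)&=\phi(0)e^{-a^2s^2/2}\int_0^\delta e^{-asu-u^2/2}\,du\\&\ge\phi(0)\,a\,e^{-s^2/2}\Big(1-0.09-\frac1{24}\Big)>\frac a3e^{-s^2/2}.\end{aligned}$$
Hence $e(m):=\Phi^{-1}(\mathrm{Agr}_m)-mx$ satisfies
$$0\le e(m)\le\delta=\frac xS\,e^{-m^2(S^2-x^2)/2}.$$
Taking $m=1$ gives the bounds on $h_{ij}$. Finally,
$$\mathrm R_{ij}(m)=|e(m)-m\,e(1)|\le\max\{e(m),e(1)\},$$
and the bound on $e$ decreases in $m$. ∎

### A.4 PROOF OF THEOREM 6.1

Let $h=h_{12}$, and consider the entire function $J(\zeta)=B_{12}(S\zeta)-\Psi(h\zeta)$. By §3.5, $|J|\le e^{2S^2}+C$ on $|\zeta|\le2$, and $|J|\le\mathrm R_{12}(I)$ on $I$. Since $B_{12}$ is even, $\Psi$ is odd, and $B_{12}(S)=\Psi(h)$,
$$J(-1)=2\Psi(h)\ge2\Psi(h_0).$$

Let $\omega\in(0,1)$ be the harmonic measure of $I$ at the point $-1$ in the domain $\{|\zeta|<2\}\setminus I$. It depends only on $I$. The two-constants theorem (Ransford, 1995), which is the maximum principle for $\log|J|$, gives
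$$2\Psi(h_0)\le\mathrm R_{12}(I)^{\omega}\,\big(e^{2S^2}+C\big)^{1-\omega}.$$
Rearranging proves the theorem. ∎

### A.5 PROOF OF THEOREM 6.2

**Splitting the Gaussian.** Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\Omega\ge3$, write $\phi=\phi_{\rm lo}+\phi_{\rm hi}$, where $\phi_{\rm lo}$ has Fourier transform $e^{-\omega^2/2}\psi(|\omega|-\Omega+1)$.

The transform of $\phi_{\rm lo}$ is supported in $[-\Omega,\Omega]$. The transform of $\phi_{\rm hi}$ vanishes on $[-\Omega+1,\Omega-1]$, so $\int\phi_{\rm hi}=0$. Bounding the $L^1$ norms of that transform and of its fourth derivative gives
$$(1+u^4)\,|\phi_{\rm hi}(u)|\le C\int_{\Omega-1}^\infty\omega^4e^{-\omega^2/2}\,d\omega\le Ce^{-(\Omega-2)^2/2}. \tag{6}$$

We will use the Paley–Wiener–Schwartz theorem: a tempered distribution whose Fourier transform is supported in $[-\Omega,\Omega]$ is an entire function of exponential type at most $\Omega$.

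**Normalization.** Put $M=S/n$ and $\eta=S\,\varepsilon((0,1])$. Let $\bar q$ and $\bar h$ be the averages of $q_{ij}$ and $h_{ij}$ over pairs. Define
$$\lambda=\kappa\bar h/S,\qquad p=\bar q/\lambda,\qquad \Gamma=p*\phi.$$
Average (2) over pairs, extend it to $s=0$ by continuity, and use the bounds on $\Psi$ from §3.1. This gives
$$\big|\Gamma(s)-|s|\big|\le\eta+C|s|^3/S^2\qquad(|s|\le S). \tag{7}$$
Since also $|\Gamma|\le1/\lambda\le CS$ everywhere,
$$|\Gamma(s)|\le\eta+C|s|\qquad(s\in\mathbb R). \tag{8}$$
Finally, $\sum_{i\ne j}f_if_j=(\sum_if_i)^2-n\ge-n$. So $\bar q\ge-1/(n-1)$, and
$$p\ge-CM. \tag{9}$$

**Lemma A.1** *Consider a sequence of admissible collections with $S\to\infty$ and $\eta\le1$. Suppose $\Omega\ge3$ is chosen so that $\tau:=\Omega(1+M)e^{-(\Omega-2)^2/2}\to0$. Then $\liminf\eta\Omega\ge\beta$.*

**Proof** Pass to a subsequence on which $\eta\Omega$ tends to a finite limit $L$. We must show $L\ge\beta$.

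By (9), $|p|\le p+CM$. With (8), this gives $(|p|*\phi)(s)\le C(1+M+|s|)$. Since $\phi$ is bounded below on $[-1,1]$,
$$\int_{s-1}^{s+1}|p|\le C(1+M+|s|).$$
Summing over unit intervals and using (6),
$$|(p*\phi_{\rm hi})(s)|\le C(1+M+|s|)\,e^{-(\Omega-2)^2/2}.$$

Define $U(u)=\Omega\,(p*\phi_{\rm lo})(u/\Omega)$. Its Fourier transform is supported in $[-1,1]$, and
$$|U(u)-\Omega\,\Gamma(u/\Omega)|\le C\tau(1+|u|).$$
By (8), $|U(u)|\le C'(1+|u|)$ along the subsequence. By (7), $\limsup\big|U(u)-|u|\big|\le L$ for each fixed $u$.

Let $K$ be a fixed Schwartz function whose Fourier transform equals $1$ near $[-1,1]$. Then $U=U*K$, so the derivatives $U'=U*K'$ are uniformly bounded on compact sets. By the Arzelà–Ascoli theorem, a further subsequence converges locally uniformly to a function $F$. The growth bound gives convergence as tempered distributions too. Hence the transform of $F$ is supported in $[-1,1]$, and $F$ is entire of exponential type at most $1$. Since $\sup_u\big|F(u)-|u|\big|\le L$, we conclude that $L\ge\beta$. ∎

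**Choosing $\Omega$.** Let $v=\sqrt{2\log(1+M)}$ and $\Omega=v+A$ with $A\ge3$. Then
$$\tau=(v+A)\exp\!\big(-(A-2)v-(A-2)^2/2\big),$$
which tends to $0$ whenever $v+A\to\infty$.

For the second claim of the theorem, let $M\to\infty$ and take $A=3$. Then $\Omega\sim\sqrt{2\log M}$, and Lemma A.1 gives the claim. Collections with $\eta>1$ satisfy it trivially.

If the first claim failed, there would be a sequence with $S\ge1$ and $\eta(1+v)\to0$. By Theorem 6.1, $\eta>0$, and $\eta$ is bounded away from zero while $S$ is bounded. So $S\to\infty$. Take $A=3+\eta^{-1/2}$. Then $\tau\to0$ and $\eta\Omega\to0$, which contradicts Lemma A.1. ∎

### A.6 PROOF OF THEOREM 6.3

Let $M=S/n\to\infty$, so that $S\to\infty$ too, and put $\Omega=\sqrt{2\log M}-2$. Fix $\beta'>\beta$. It suffices to prove the theorem with $\beta'$ in place of $\beta$. All estimates are uniform over pairs and over $s\in[0,S]$. For a pair $i\neq j$, write $a=\min(a_i,a_j)\le h_1/S$ and $b=\sqrt{1-a^2}$.

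**Step 1: the error of the majority collection.** With $Z$ standard normal, let
$$\Delta(s)=\mathbb E|s+Z|-|s|.$$
For $s\ge0$ we have $\Delta(s)=2\,\mathbb E[\,|s+Z|;\ s+Z<0\,]$, so $0\le\Delta(s)\le\kappa e^{-s^2/2}$.

Given $t$, the smaller gate of the pair has probability $\Psi(a|t|/b)=\kappa a|t|+O(a^3(|t|+|t|^3))$. Let $B^0_{ij}$ denote the function $B_{ij}$ of the majority collection. By (5),
$$B^0_{ij}(s)=\Psi(as)+\kappa a\,\Delta(s)+O(a^3). \tag{10}$$

**Step 2: a correction function.** Choose an entire $F$ of exponential type at most $1$ with $\sup_u\big|F(u)-|u|\big|\le\beta'$. By symmetrizing, we may take $F$ even and real on $\mathbb R$. Define
$$P_0(s)=(|\cdot|*\phi_{\rm lo})(s)-F(\Omega s)/\Omega.$$
Since $\int\phi_{\rm hi}=0$, estimate (6) gives
$$\big|(|\cdot|*\phi_{\rm hi})(s)\big|\le\int|u|\,|\phi_{\rm hi}(u)|\,du=o(1/\Omega).$$
Thus $P_0$ is even, has exponential type at most $\Omega$, and satisfies $|P_0-\Delta|\le(\beta'+o(1))/\Omega$ on $\mathbb R$.

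Next we localize the error. Let
$$W(s)=\left(\frac{\sin(s/\sqrt S)}{s/\sqrt S}\right)^2,\qquad P=WP_0.$$
Then $P$ has type at most $\Omega+1$, and $\|P\|_\infty\le C$. Since $0\le W\le1$ and $(1-W)\Delta\le C/S$,
$$|P(s)-\Delta(s)|\le\frac{\beta'W(s)+o(1)}{\Omega}. \tag{11}$$

Bernstein's inequality (Boas, 1954) states that a bounded function of exponential type at most $T$ satisfies $\|P^{(k)}\|_\infty\le T^k\|P\|_\infty$. So the series
$$p=\sum_{k\ge0}\frac{(-1/2)^k}{k!}P^{(2k)}$$
converges uniformly to an even function, with
$$\|p\|_\infty\le Ce^{(\Omega+1)^2/2}=o(M). \tag{12}$$
Taylor expansion gives $P^{(2k)}*\phi=\sum_{l\ge0}P^{(2k+2l)}/(2^l\,l!)$. The resulting double series converges absolutely, and collecting terms shows that $p*\phi=P$.

**Step 3: correlating the coins.** Let $a_*=\max_ia_i$, let $G_*$ be the corresponding largest gate, and let $\chi(t)=\Pr(G_*^c\mid t)$. For $|t|\le2S$ and large $S$, we have $\chi(t)\ge1-\Psi(4h_1)>0$. Define
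$$\nu(t)=-\frac{\kappa\,a_*\,p(t)}{\chi(t)}\,\mathbf 1\{|t|\le2S\}.$$
By (12), $\|\nu\|_\infty=o(1/n)$, so we may assume $\|\nu\|_\infty\le1/n$.

For any number $\nu$ with $|\nu|\le1/n$, there are random signs $\xi_1,\dots,\xi_n$ with
$$\mathbb E\xi_i=0,\qquad\mathbb E\xi_i\xi_j=\nu\,\frac{\min(a_i,a_j)}{a_*}\quad(i\ne j).$$
To build them, draw a threshold uniformly from $(0,a_*)$, and let $\mathcal A$ be the set of $i$ with $a_i$ above it. A pair lies in $\mathcal A$ with probability $\min(a_i,a_j)/a_*$. Start from independent fair signs and modify them as follows.

- If $\nu\ge0$, then with probability $\nu$ give all of $\mathcal A$ one new common fair sign.
- If $\nu<0$, let $n'\in\{n,n+1\}$ be even. A uniformly random balanced sign vector of length $n'$ has pairwise correlation $-1/(n'-1)$. With probability $|\nu|(n'-1)\le1$, use its entries on $\mathcal A$.

On $G_*$, leave the majority collection unchanged. Off $G_*$, where every model flips its coin, output $\xi_i$ instead, drawn with parameter $\nu(t)$. The coins still have conditional mean zero, so all accuracies are unchanged. The agreement becomes
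$$B_{ij}=B^0_{ij}-\kappa a\,\big(p\,\mathbf 1_{[-2S,2S]}\big)*\phi.$$
For $s\in[0,S]$, the truncation changes $p*\phi$ by at most $2\|p\|_\infty\Phi(-S)=o(1/\Omega)$. Combining this with (10) and (11), and recalling that $\kappa=2\phi(0)$,
$$\big|\mathrm{Agr}_m(f_i,f_j)-\Phi(as)\big|\le\phi(0)\,\frac a\Omega\,\big(\beta'W(s)+o(1)\big). \tag{13}$$

**Step 4: making the classifiers deterministic and homogeneous.** Generate all random choices in Step 3 from the polar angle of two unused noise coordinates. This angle is uniform and scale invariant.

The only remaining dependence on scale is through $\nu(t)$. Replace it by $\nu(\hat t)$, where $\hat t=t\sqrt k/\|\boldsymbol z'\|$ and $\boldsymbol z'$ is a block of $k$ further noise coordinates. The classifiers are now homogeneous, and their accuracies are still exact.

Fix $S$ and $n$, and let $k\to\infty$. Then $\hat t\to t$ in probability under $D_m$. The function $\nu$ is bounded, and it is continuous except at $\pm2S$. The densities of $t$ for $s\in[0,S]$ have a common integrable majorant. By dominated convergence, the change in each agreement tends to zero uniformly in $s\in[0,S]$. So (13) remains true for all sufficiently large $k$.

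**Step 5: passing to the probit scale.** We have $as\le h_1$, and the right side of (13) tends to zero. The mean value theorem therefore gives
$$\big|\Phi^{-1}(\mathrm{Agr}_m)-as\big|\le\frac a\Omega\Big(\beta'e^{a^2s^2/2}W(s)+o(1)\Big).$$
For $s\le S^{3/4}$, we have $e^{a^2s^2/2}=1+o(1)$ and $W\le1$. For $s>S^{3/4}$, we have $e^{a^2s^2/2}\le e^{h_1^2/2}$ and $W\le S^{-1/2}$. The right side is thus at most $(\beta'+o(1))\,a/\Omega$ for all $s\in[0,S]$, and it is $o(a/\Omega)$ at $s=S$.

The second bound gives $h_{ij}=aS+o(a/\Omega)$, where $aS=\min(x_i,x_j)$. Together, the two bounds give
$$\mathrm R_{ij}((0,1])\le\frac{(\beta'+o(1))\,a}{\Omega}=\frac{(\beta'+o(1))\,h_{ij}}{S\sqrt{2\log(S/n)}}.$$
∎
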